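# How Slow Must p-Hacking Be to Mitigate Publication Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper locates the boundary between fast p-hacking, which exacerbates the bias from selective publication, and slow p-hacking, which can mitigate it. A researcher runs analyses with correlation $r$ until one is significant or her budget is spent. Significant results are $\delta$ times as likely to be published as insignificant ones. We prove that p-hacking exacerbates the bias at every effect size if and only if $r\le 1/\delta$. The boundary is the same for every number of analyses, every significance level, and both one- and two-sided selection. At any positive correlation and any effect size, exacerbation turns into mitigation exactly once as selection strengthens. Heterogeneity of true effects acts as correlation. In a normal random-effects literature, independent redraws exacerbate the bias of the published mean at every mean effect if and only if $I^2\le1/\delta$. Under strong selection they mitigate it, even though they raise the bias of every individual study.

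## 1 Introduction

p-Hacking and selective publication each inflate published estimates, but the two distortions do not simply add up. Cai, Pernoud and Xu (2026), henceforth CPX, show that their interaction depends on the kind of p-hacking. *Fast* p-hacking, modeled as drawing independent new estimates, can only exacerbate the bias from selective publication. *Slow* p-hacking, modeled as a deterministic push to the significance threshold, mitigates that bias when selection is strong.

These two technologies are polar cases, and much of applied practice lies between them. A researcher who changes her controls, her outcome measure or her sample gets an estimate that is random but correlated with the previous one. Simonsohn (2020) and Elliott, Kudrin and Wüthrich (2024) describe speed in these terms: the more alike successive analyses are, the slower the p-hacking. We ask where on this scale the conclusion of CPX changes. Does guaranteed exacerbation require exact independence? If not, how much correlation does it tolerate?

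We keep the publication rules of CPX, under which an insignificant result is published with relative probability $1/\delta$. We also keep their fast p-hacking strategy, but allow the draws to be correlated. For analyses with a common correlation $r$, the answer is

$$
\text{p-hacking exacerbates publication bias at every effect size}\iff r\le 1/\delta .
$$

Whether a practice is fast or slow is therefore a property of the practice and the journal together.

Theorem 1 establishes this boundary under two-sided selection, for a class of correlation matrices that includes common, autoregressive and tree-like dependence. Theorem 2 shows that, unless the analyses are exactly independent, each effect size has a single finite threshold in $\delta$ that separates exacerbation from mitigation. Under one-sided selection we can say more. Theorem 3 gives a sharp lower bound on the bias for arbitrary correlation matrices. Theorem 4 shows that the boundary survives when the researcher chooses adaptively which analysis to try next and when to give up.

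The boundary also matters within the original model of CPX. Their theorems condition on the true effect, whereas their empirical comparison averages over a literature with normally distributed effects. Across such a literature, independent redraws of one study are correlated, because they share its true effect. The correlation is the heterogeneity statistic $I^2$. Theorem 5 shows that purely fast p-hacking is guaranteed to exacerbate literature-level bias exactly when $I^2\le 1/\delta$, and that it mitigates this bias when selection is strong enough.

All of these results concern the mean of published estimates. They do not make a case for p-hacking, which in our model always raises the rate of false positives.

Section 2 sets up the model. Sections 3 and 4 treat two- and one-sided selection. Section 5 turns to heterogeneous literatures, and Section 6 concludes. Proofs are in the appendix.

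### 1.1 Related Literature

This paper relates first to work on the joint effect of p-hacking and selective publication. The closest paper is CPX, whose benchmark and terminology we adopt. The exacerbation result in their Theorem 2 is the zero-correlation case of our Theorem 1. Friese and Frankenbach (2020) study the interaction by simulation. Simmons, Nelson and Simonsohn (2011) and Stefan and Schönbrodt (2023) simulate searches over correlated outcomes. To our knowledge, no earlier work identifies the correlation at which exacerbation ceases to be guaranteed.

Second, it relates to the theory of specification search. Our search rule is the "threshold approach" of Elliott, Kudrin and Wüthrich (2024). They compute p-curves and biases in examples with a few correlated analyses, with the aim of evaluating tests for p-hacking. McCloskey and Michaillat (2024) derive critical values that are robust to repeated experimentation. Russo and Zou (2016) and Biau (2026) relate the bias of a selected estimate to information usage and Gaussian width. They measure the distance of the selected estimate from the truth. We compare it with the distortion that journals would have produced anyway.

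Our tools are classical: Gaussian integration by parts (Stein, 1981), and the correlation inequalities of Griffiths (1967), Kelly and Sherman (1968), and Fortuin, Kasteleyn and Ginibre (1971). Viewing the signs of a Gaussian vector, given its absolute values, as an Ising model is standard in statistical mechanics (see, e.g., Lupu and Werner, 2016). Karlin and Rinott (1981) study total positivity of the absolute values. Lemma 1 below is of this known type, and we prove it only for completeness.

## 2 Setting

A study has true effect $\Theta$ and standard error $\Sigma$. It passes through the following stages.

1. **(Analyses)** The researcher can afford $n\ge2$ analyses. Their estimates satisfy
$$X=(X_1,\dots,X_n)\sim\mathcal N(\Theta\mathbf 1,\Sigma^2R),$$
where $R=(r_{ij})$ is a positive definite correlation matrix. Let $Y_i=|X_i|$ under *two-sided* selection and $Y_i=X_i$ under *one-sided* selection. Analysis $i$ is significant if $Y_i\ge t\Sigma$, where $t>0$.

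2. **(p-Hacking)** She runs the analyses in order and reports the first significant estimate. If none is significant, she reports the one with the largest $Y_i$. We denote the report by $\hat X$.

3. **(Publication)** A significant report is published with probability one, and an insignificant report with probability $1/\delta$, where $1<\delta<\infty$.

Let $\gamma_h(\delta)$ be the expected report conditional on publication. Let $\gamma(\delta)$ be the same quantity when the researcher always reports $X_1$. Under two-sided selection we take $\Theta>0$, since negative effects are symmetric. Under one-sided selection $\Theta$ is any real number. In both cases $\gamma(\delta)>\Theta$.

**Definition 1.** The *bias ratio* is
$$Q(\Theta,\delta):=\frac{\gamma_h(\delta)-\Theta}{\gamma(\delta)-\Theta}.$$
p-Hacking **exacerbates** publication bias if $Q>1$ and **mitigates** it if $0<Q<1$.

**Model of p-hacking.** With independent analyses, stage 2 is the optimal strategy in the fast-only model of CPX (their Proposition 4), where costs determine $n$. With correlated analyses we take the strategy as given until Section 4.2. Our results hold for every $n$. We do not include the deterministic manipulation of CPX, so slowness enters only through $R$. We measure it by
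$$\bar r:=\max\Big\{0,\ \max_{i\ne j}r_{ij}\Big\}\in[0,1).$$

**Assumption on correlations.** Several results use the following condition.

**Assumption 1.** The matrix $R^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums.

Equivalently, the log-likelihood is supermodular in $(X_1,\dots,X_n,\Theta)$. This is affiliation in the sense of Milgrom and Weber (1982): holding the others fixed, each estimate is weakly good news about the effect and about every other estimate.

For $r\in[0,1)$, the assumption holds under *common correlation*, $r_{ij}=r$ for $i\neq j$. It also holds under *successive modification*, $r_{ij}=r^{|i-j|}$. In both examples $r_{12}=\bar r=r$. The assumption is preserved by joining independent groups of analyses and by adding a common noise component (see Appendix A.8). It therefore covers analyses that branch from one another along a tree.

**Remark 1.** Under Assumption 1, for any set $S$ of analyses and any $j\notin S$, the coefficients in the regression of $X_j$ on $(X_i)_{i\in S}$ satisfy $0\le\beta_i\le r_{ij}$ and $\sum_{i\in S}\beta_i\le1$. In particular, all correlations are nonnegative.

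*Proof.* See Appendix A.2.

## 3 Two-Sided Selective Publication

### 3.1 Benchmark: Large Effects

We start with the case in which insignificant results are rare.

**Proposition 1.** *For any $R$, under either publication rule,*
$$\lim_{\Theta\to\infty}Q(\Theta,\delta)=\frac{1-r_{12}}{1-1/\delta}.$$

*Proof.* See Appendix A.3.

When the effect is large, an insignificant result signals a negative sampling error. Bias arises because part of this error disappears from the record. The journal keeps the result with probability $1/\delta$, so it removes a share $1-1/\delta$ of the error. A researcher who tries again almost always succeeds, but her new estimate inherits a share $r_{12}$ of the old error. She therefore removes a share $1-r_{12}$. In this limit, the journal behaves like a p-hacker whose analyses have correlation $1/\delta$.

### 3.2 The Boundary Between Fast and Slow

This intuition does not extend directly to moderate effects. There, many analyses may be run, and a long run of failures is informative about the next estimate. Late successes tend to be barely significant, and they may have the wrong sign. Both forces pull the published mean down. Our main result is that they never move the boundary.

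**Theorem 1.** *Suppose selection is two-sided and Assumption 1 holds.*

*(a) If $\bar r\le1/\delta$, p-hacking exacerbates publication bias at every $\Theta>0$.*

*(b) If $r_{12}>1/\delta$, p-hacking mitigates publication bias at all sufficiently large $\Theta$.*

*In particular, when $r_{12}=\bar r=r$, p-hacking exacerbates publication bias at every $\Theta>0$ if and only if $r\le1/\delta$.*

*Proof.* See Appendix A.4.

The proof writes the bias in terms of the probability flowing across the significance threshold of each analysis. Correlation lets later analyses cancel at most a share $\bar r$ of this flow. It also reduces the flow at later analyses, and we bound this reduction by a geometric discount at rate $1-\bar r$. When $\bar r\le 1/\delta$, what remains still exceeds the bias from selection alone.

### 3.3 Strong Selection

We next fix the study and the list of analyses, and vary the publication rule.

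**Theorem 2.** *Suppose selection is two-sided, Assumption 1 holds, and $\bar r>0$. For each $\Theta>0$ there is a threshold $\delta^*(\Theta)\in(1/\bar r,\infty)$ such that p-hacking exacerbates publication bias if $\delta<\delta^*(\Theta)$ and mitigates it if $\delta>\delta^*(\Theta)$. Moreover, $\delta^*(\Theta)\to1/r_{12}$ as $\Theta\to\infty$, where $1/0=\infty$.*

*Proof.* See Appendix A.5.

Within the affiliated class, exact independence is thus the only technology that exacerbates bias under every degree of selection. With independent draws, a success obtained after several failures has the same distribution as a success on the first try. With correlated draws it has a lower mean. When almost only successes are published, this difference decides the comparison.

## 4 One-Sided Selective Publication

Under one-sided selection, a success cannot have the wrong sign. This allows us to remove either the assumption on correlations or the restriction on the researcher's strategy.

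### 4.1 Arbitrary Correlations

**Theorem 3.** *Suppose selection is one-sided.*

*(a) For every $R$, every $\Theta\in\mathbb R$ and every $\delta>1$,*
$$Q(\Theta,\delta)>\frac{1-\bar r}{1-1/\delta}.\tag{1}$$
*If $r_{12}=\bar r$, the right-hand side is the infimum of $Q$ over $\Theta$. The conclusions of Theorem 1 hold on $\Theta\in\mathbb R$ without Assumption 1.*

*(b) If all correlations are nonnegative and $\bar r>0$, the conclusions of Theorem 2 hold for every $\Theta\in\mathbb R$.*

*Proof.* See Appendix A.6.

Inequality (1) is informative on both sides of the boundary. If $\bar r<1/\delta$, it gives the least factor by which p-hacking multiplies the bias. If $\bar r>1/\delta$, it says that p-hacking removes less than a share $(\bar r\delta-1)/(\delta-1)$ of the bias, however many analyses are run.

### 4.2 Adaptive Search

A researcher who understands the correlations need not follow a fixed list. She may quit after a discouraging result, or try a close relative of an analysis that nearly worked.

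An *adaptive strategy* starts with analysis 1. After each insignificant result, it either gives up or selects an unused analysis, as a measurable function of the results seen so far. It stops at the first significant result and reports the largest estimate seen. This class accommodates arbitrary costs and arbitrary beliefs about $\Theta$, including Bayesian learning.

**Theorem 4.** *Suppose selection is one-sided, Assumption 1 holds, and $\bar r\le1/\delta$. Every adaptive strategy that runs a second analysis with positive probability exacerbates publication bias at every $\Theta\in\mathbb R$.*

*Proof.* See Appendix A.7.

A fixed list is an adaptive strategy, so the constant $1/\delta$ cannot be improved. The proof also shows that, for any $R$, mitigation under one-sided selection requires $\gamma(\delta)>t\Sigma$. That is, the average published estimate must already be significant without p-hacking.

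## 5 Heterogeneous Literatures

The empirical analysis of CPX compares published means across a whole literature. We now make the same comparison, holding $\Sigma$ fixed and letting $\Theta\sim\mathcal N(\theta,\sigma^2)$ with $\sigma>0$. The researcher's strategy does not depend on $\Theta$, as in CPX.

The *literature-level bias* is the mean of all published estimates minus $\theta$. We apply Definition 1 to this bias, with $\theta>0$ in the two-sided case. Let
$$I^2:=\frac{\sigma^2}{\sigma^2+\Sigma^2}$$
be the heterogeneity measure of Higgins and Thompson (2002), computed for the latent studies.

**Theorem 5.** *Suppose Assumption 1 holds with $r_{12}=\bar r=r\geq 0$, and let $r_L:=I^2+(1-I^2)r$. Under either publication rule:*

*(a) p-Hacking exacerbates literature-level bias at every $\theta$ if and only if $r_L\le1/\delta$. For independent redraws, this condition is $I^2\le1/\delta$.*

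*(b) For each $\theta$ there is a finite $\delta^*(\theta)>1/r_L$ such that p-hacking exacerbates literature-level bias below $\delta^*(\theta)$ and mitigates it above. Moreover, $\delta^*(\theta)\to1/r_L$ as $\theta\to\infty$.*

*Under one-sided selection, the "if" part of (a) holds for every strategy in Theorem 4.*

*Proof.* See Appendix A.8.

For $r=0$, this is a statement about the fast-only model of CPX with optimal behavior. Their number of draws is nondecreasing and bounded in $\delta$, so it is eventually constant. Hence, if researchers redraw under some $\delta$, fast p-hacking mitigates literature-level bias for all large $\delta$.

This is consistent with their Theorem 2. Redraws raise the bias of every study, but they also change which studies appear. They help studies with small true effects the most, and so weaken selection on $\Theta$. The sign of a literature-level effect therefore does not, by itself, reveal which kind of p-hacking produced it.

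For a sense of magnitudes, take one-sided selection, one independent redraw ($n=2$), and $\theta=t\Sigma$, so that half of all first attempts succeed. With $\lambda=1/\delta$, Appendix A.8 shows that the bias ratio is
$$
Q=\frac{(1+\lambda)\left[3-I^2-\lambda\left(2-\sqrt{2(1-I^2)}\right)\right]}{4(1-\lambda)\left[1-(1-\lambda)\left(\frac14+\frac{\arcsin (I^2)}{2\pi}\right)\right]}.\tag{2}
$$
Solving $Q=1$ gives the thresholds in Table 1.

| $I^2$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| $\delta^*$ at $\theta=t\Sigma$ | 41.1 | 17.1 | 9.1 | 6.1 |
| $\delta^*$ as $\theta\to\infty$ | 4.0 | 2.0 | 1.3 | 1.1 |

*Table 1: Degree of selection above which one independent redraw mitigates literature-level bias.*

CPX estimate $\delta\approx12.0$ for nudges and $\delta\approx6.7$ for development aid. At these values, exacerbation by fast p-hacking is guaranteed only if $I^2$ is at most $0.083$ and $0.149$, respectively. For comparison, Stanley, Carter and Doucouliagos (2018) find a median $I^2$ of $0.74$ among reported estimates in psychology. These figures only illustrate the relevant range. They are not estimates for the two literatures, in which standard errors also vary.

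## 6 Conclusion

p-Hacking is fast, in the sense that it must exacerbate publication bias, when the correlation between analyses is at most the relative publication probability of an insignificant result. Beyond that point it mitigates the bias of large effects, and under sufficiently strong selection it mitigates the bias of any given effect. Heterogeneity adds to the correlation, so a practice can be fast for each study and slow for the literature.

Our analyses are unbiased and share one standard error. Under two-sided selection, we also use both affiliation and a fixed order of search, and we do not know whether either can be dropped.

## A Proofs of Main Results

### A.1 Notation

Rescale so that $\Sigma=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Write $\mathbb E[Z;\mathcal E]=\mathbb E[Z1_{\mathcal E}]$, and set
$$\lambda=1/\delta,\qquad K=R^{-1},\qquad \varepsilon=X-\Theta\mathbf 1,\qquad \hat\varepsilon=\hat X-\Theta .$$
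Let $C_k=\{Y_1<t,\dots,Y_k<t\}$ and $P_k=\mathbb P(C_k)$, with $C_0$ the sure event. Let $\tau$ be the index of the first significant analysis, so that $\{\tau=k\}=C_{k-1}\setminus C_k$.

The publication probabilities without and with p-hacking are
$$q=1-(1-\lambda)P_1,\qquad q_h=1-(1-\lambda)P_n .$$
Let $a=\mathbb E[\varepsilon_1;Y_1\ge t]=-\mathbb E[\varepsilon_1;C_1]$. It equals $\phi(t-\Theta)-\phi(t+\Theta)$ in the two-sided case and $\phi(t-\Theta)$ in the one-sided case, so $a>0$. For $\lambda\in[0,1]$, define
$$N(\lambda)=\sum_{k=1}^n\mathbb E[\varepsilon_k;\tau=k]+\lambda\,\mathbb E[\hat\varepsilon;C_n].$$
Then $\gamma-\Theta=(1-\lambda)a/q$ and $\gamma_h-\Theta=N(\lambda)/q_h$, so
$$Q=\frac{N(\lambda)\,q}{(1-\lambda)\,a\,q_h}.\tag{3}$$

For an event $\mathcal E$ determined by $X$, let $\partial_i\mathbb P(\mathcal E)$ be the derivative of its probability with respect to the mean of $X_i$ alone, evaluated at the mean vector $\Theta\mathbf 1$. Differentiating the normal density gives $\partial_i\mathbb P(\mathcal E)=\mathbb E[(K\varepsilon)_i;\mathcal E]$. Hence
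$$\mathbb E[\varepsilon_j;\mathcal E]=\sum_i r_{ij}\,\partial_i\mathbb P(\mathcal E).\tag{4}$$

Let $D_{ik}=-\partial_i\mathbb P(C_k)$. It vanishes for $i>k$, and $D_{11}=a$. For $i<k$, let
$$T_{ik}=D_{i,k-1}-D_{ik}=-\partial_i\mathbb P(\tau=k).$$
Finally, let $A=\sum_kD_{kk}$ and $W=\sum_iD_{in}$. Telescoping gives
$$\sum_{k}\sum_{i<k}T_{ik}=A-W.\tag{5}$$

### A.2 Proof of Remark 1

Deleting analysis $l$ replaces $K$ by the matrix with entries $K_{ij}-K_{il}K_{lj}/K_{ll}$. Its off-diagonal entries are nonpositive. Its $i$-th row sum is $(K\mathbf 1)_i-K_{il}(K\mathbf 1)_l/K_{ll}\ge0$. So Assumption 1 passes to every subset of analyses.

Let $K'$ be the inverse correlation matrix of the analyses in $S\cup\{j\}$. Then
$$\beta_i=-K'_{ij}/K'_{jj}\ge0,\qquad 1-\sum_{i\in S}\beta_i=(K'\mathbf 1)_j/K'_{jj}\ge0 .$$
Taking $S=\{i\}$ shows that $r_{ij}\ge0$. The normal equations then give $r_{ij}=\sum_{l\in S}r_{il}\beta_l\ge\beta_i$. ∎

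### A.3 Proof of Proposition 1

We have $\mathbb E[\varepsilon_1;\tau=1]=a$ and
$$\mathbb E[\varepsilon_2;\tau=2]=\mathbb E[\varepsilon_2;C_1]-\mathbb E[\varepsilon_2;C_2]=-r_{12}a-\mathbb E[\varepsilon_2;C_2].$$
All other terms of $N(\lambda)$ are supported on disjoint subsets of $C_2$. Therefore
$$|N(\lambda)-(1-r_{12})a|\le2\,\mathbb E[\|\varepsilon\|;C_2].$$

On $C_2$ we have $\varepsilon_1+\varepsilon_2<-2(\Theta-t)$. For $\Theta>t$, this gives $P_2\le\exp\{-(\Theta-t)^2/(1+r_{12})\}$. Choose $p$ with $1<p<2/(1+r_{12})$. By Hölder's inequality,
$$\mathbb E[\|\varepsilon\|;C_2]=O(P_2^{1/p})=o(\phi(\Theta-t)).$$
Since $a/\phi(\Theta-t)\to1$ and $q,q_h\to1$, the claim follows from (3). ∎

### A.4 Proof of Theorem 1

Part (b) follows from Proposition 1, because the limit lies in $(0,1)$. For part (a) we use two published inequalities.

**(GKS)** (Griffiths, 1967; Kelly and Sherman, 1968.) For $s\in\{-1,1\}^n$ and $S\subseteq\{1,\dots,n\}$, write $s_S=\prod_{i\in S}s_i$. Suppose $s$ has probability proportional to $\exp(\sum_SJ_Ss_S)$, with all $J_S\ge0$. Then $\mathbb E[s_S]\ge0$ and $\operatorname{Cov}(s_S,s_{S'})\ge0$ for all $S,S'$.

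**(FKG)** (Fortuin, Kasteleyn and Ginibre, 1971; for densities, Karlin and Rinott, 1980.) Suppose a random vector has a smooth positive density on a product of intervals, and all mixed second partial derivatives of the log-density are nonnegative. Then any two coordinatewise nondecreasing functions have nonnegative covariance, whenever it exists.

The hypothesis of (FKG) is preserved by conditioning on a smaller product of intervals, or on the value of one coordinate.

Let $g$ be the density of $Y=(|X_1|,\dots,|X_n|)$ on $(0,\infty)^n$, and let $M_i(y)=\mathbb E[\operatorname{sgn}X_i\mid Y=y]$.

**Lemma 1.** *Each $M_i$ is nonnegative and coordinatewise nondecreasing, and $g$ satisfies the hypothesis of (FKG).*

*Proof.* The density of $X$ at $(s_1y_1,\dots,s_ny_n)$ is proportional to $\exp\{-\frac12\sum_iK_{ii}y_i^2+H(s,y)\}$, where
$$H(s,y)=\sum_{i<j}(-K_{ij})y_iy_js_is_j+\Theta\sum_i(K\mathbf 1)_iy_is_i .$$
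By Assumption 1, $H$ and each derivative $H_j=\partial H/\partial y_j$ are nonnegative combinations of the $s_S$. Apply (GKS) to the law of the signs given $Y=y$. It yields $M_i\ge0$ and $\partial M_i/\partial y_j=\operatorname{Cov}(s_i,H_j)\ge0$. For $i\ne j$, it also yields
$$\frac{\partial^2\log g}{\partial y_i\partial y_j}=-K_{ij}\,\mathbb E[s_is_j]+\operatorname{Cov}(H_i,H_j)\ge0.\qquad∎$$

**Lemma 2.**

*(i) For $i\le k$, we have $0\le D_{ik}/P_k\le D_{ii}/P_i$. For $i<k$, we have $T_{ik}\ge0$.*

*(ii) $P_{k+1}\ge P_1P_k$ for $k<n$.*

*(iii) $-\mathbb E[\varepsilon_k\mid C_k]\ge a/P_1$.*

*(iv) $\mathbb E[\hat\varepsilon;C_n]\ge-W$.*

*Proof.* Consider an event $\mathcal E=\{Y_i<\psi(Y_{-i}),\ Y_{-i}\in F\}$ with $\psi>0$. The derivative of the density of $X$ with respect to the $i$-th mean is minus its derivative with respect to $x_i$. Integrating over $x_i\in(-\psi,\psi)$ and summing over the signs of the other coordinates gives
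$$-\partial_i\mathbb P(\mathcal E)=\int_F(gM_i)\big(\psi(y_{-i}),y_{-i}\big)\,dy_{-i}\ \ge0.\tag{6}$$

(i) Define
$$\Lambda_i(y_{-i})=M_i(t,y_{-i})\Big/\int_0^t\frac{g(z,y_{-i})}{g(t,y_{-i})}\,dz .$$
By Lemma 1, the integrand is nonincreasing in $y_{-i}$, so $\Lambda_i$ is nonnegative and nondecreasing. For $k\ge i$, equation (6) with $\psi=t$ reads $D_{ik}=\mathbb E[\Lambda_i(Y_{-i});C_k]$. This is nonnegative and nonincreasing in $k$, so $T_{ik}\ge0$.

The indicator of $C_k$ is nonincreasing in $Y$. Applying (FKG) conditionally on $C_i$ gives $\mathbb E[\Lambda_i\mid C_k]\le\mathbb E[\Lambda_i\mid C_i]$. This is the inequality $D_{ik}/P_k\le D_{ii}/P_i$.

(ii) Apply (FKG) to the indicators of $C_k$ and $\{Y_{k+1}<t\}$, both of which are nonincreasing.

(iii) The function $\mathbb E[X_k\mid Y]=Y_kM_k(Y)$ is nondecreasing. Applying (FKG) conditionally on $\{Y_k<t\}$ gives
$$\mathbb E[X_k\mid C_k]\le\mathbb E[X_k\mid Y_k<t]=\Theta-a/P_1 .$$

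(iv) Up to a null set, the events $\mathcal E_j=\{Y_i<Y_j<t\text{ for all }i\ne j\}$ partition $C_n$, and $\hat\varepsilon=\varepsilon_j$ on $\mathcal E_j$. For $i\ne j$, equation (6) with $\psi=y_j$ gives $\partial_i\mathbb P(\mathcal E_j)\le0$. By (4) and $r_{ij}\le1=r_{jj}$,
$$\mathbb E[\hat\varepsilon;C_n]=\sum_{i,j}r_{ij}\,\partial_i\mathbb P(\mathcal E_j)\ge\sum_{i,j}\partial_i\mathbb P(\mathcal E_j)=-W.\qquad∎$$

We now prove part (a). Let $\rho=\max\{\bar r,\lambda\}$ and $\nu=1-\rho$, both in $(0,1)$. The first two steps hold for every $\lambda\in(0,1)$.

**Step 1: A lower bound on $N$.** By (4),
$$\mathbb E[\varepsilon_k;\tau=k]=D_{kk}-\sum_{i<k}r_{ik}T_{ik}.$$
Sum over $k$, and use (5) and parts (i) and (iv) of Lemma 2:
$$N(\lambda)\ge A-\rho(A-W)-\lambda W\ge\nu A.\tag{7}$$
Since $A\ge D_{11}=a>0$, it follows that $Q>0$.

**Step 2: A lower bound on $A$.** Let $d_k=D_{kk}/P_k$ and $e_k=d_1+\dots+d_k$, with $e_0=0$. By Lemma 2(iii), equation (4) and Lemma 2(i), in that order,
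$$d_1=\frac a{P_1}\le-\mathbb E[\varepsilon_k\mid C_k]=\sum_{i\le k}r_{ik}\frac{D_{ik}}{P_k}\le d_k+\rho\,e_{k-1}.$$
Thus $e_k\ge d_1+\nu e_{k-1}$, and by induction $e_k\ge d_1(1+\nu+\dots+\nu^{k-1})$. The sequence $P_k$ is decreasing, so summation by parts gives
$$A=\sum_{k=1}^{n-1}(P_k-P_{k+1})e_k+P_ne_n\ \ge\ d_1L,\qquad L:=\sum_{k=1}^n\nu^{k-1}P_k .$$
By Lemma 2(ii),
$$\nu P_1L\le\sum_{k=1}^{n-1}\nu^kP_{k+1}+\nu^nP_1P_n=L-P_1+\nu^nP_1P_n .$$
Solving for $L$ and using $n\ge2$,
$$A\ge a\,\frac{1-\nu^nP_n}{1-\nu P_1}>a\,\frac{1-\nu P_n}{1-\nu P_1}.\tag{8}$$

**Step 3: Conclusion.** If $\bar r\le\lambda$, then $\nu=1-\lambda$, and the last expression in (8) is $aq_h/q$. Together with (7), this gives $N(\lambda)>(1-\lambda)aq_h/q$. By (3), $Q>1$. ∎

### A.5 Proof of Theorem 2

Fix $\Theta>0$. By (3), $Q-1$ has the sign of
$$\Psi(\lambda):=N(\lambda)q-(1-\lambda)aq_h ,$$
which is a polynomial in $\lambda$ of degree at most two. By Theorem 1, $\Psi>0$ on $[\bar r,1)$.

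We show below that $\Psi(0)<0$. It follows that $\Psi$ has exactly one root $\lambda^*$ in $(0,\bar r)$, is negative on $[0,\lambda^*)$, and is positive on $(\lambda^*,1)$. Since $Q>0$ by (7), the threshold $\delta^*=1/\lambda^*$ has the stated properties. By Proposition 1, any fixed $\delta<1/r_{12}$ lies below $\delta^*(\Theta)$ for large $\Theta$, and any fixed $\delta>1/r_{12}$ lies above it. This gives the limit.

It remains to sign
$$\Psi(0)=(1-P_1)\sum_k\mathbb P(\tau=k)\Big(\mathbb E[X_k\mid\tau=k]-\mathbb E[X_k\mid Y_k\ge t]\Big).\tag{9}$$
The $k$-th term has the sign of $\operatorname{Cov}(X_k,1_{C_{k-1}}\mid Y_k\ge t)$. We split this covariance into two parts by conditioning on $Y_k$.

The first part is an average of the conditional covariances
$$\operatorname{Cov}(X_k,1_{C_{k-1}}\mid Y_k=y)=y\operatorname{Cov}(M_k(Y),1_{C_{k-1}}\mid Y_k=y).$$
These are nonpositive by Lemma 1 and (FKG).

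The second part is the covariance, given $Y_k\ge t$, of $\mathbb E[X_k\mid Y_k]=Y_k\tanh(\Theta Y_k)$ and $\mathbb P(C_{k-1}\mid Y_k)$. The former is strictly increasing in $Y_k$. The latter is nonincreasing by (FKG), because $g(y',y_{-k})/g(y,y_{-k})$ is nondecreasing in $y_{-k}$ when $y'>y$. So this part is also nonpositive.

Finally, choose $i<k$ with $r_{ik}>0$. Then $\mathbb P(C_{k-1}\mid Y_k=y)$ is positive and at most $\max_\pm\mathbb P(|X_i|<t\mid X_k=\pm y)$, which tends to zero as $y\to\infty$. It is therefore not constant on $[t,\infty)$, and the second part is strictly negative for this $k$. Hence $\Psi(0)<0$. ∎

### A.6 Proof of Theorem 3

**Proof of (a).** Let $u=t-\Theta$, $p_1=1-P_1=\bar\Phi(u)$ and $p_n=1-P_n>p_1$. Here $a=\phi(u)$. Since $N$ is affine in $\lambda$, we bound it at the two endpoints.

*The endpoint $\lambda=1$.* On $C_1$ the report is at least $X_2$. Therefore
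$$N(1)=\mathbb E[\hat\varepsilon]\ge a+\mathbb E[\varepsilon_2;C_1]=(1-r_{12})a\ge(1-\bar r)a .$$

*The endpoint $\lambda=0$.* Let $\eta_k(x)=\mathbb P(C_{k-1}\mid\varepsilon_k=x)$, with $\eta_1=1$. This is the distribution function of the nondegenerate normal vector $(\varepsilon_i-r_{ik}\varepsilon_k)_{i<k}$, evaluated at $(u-r_{ik}x)_{i<k}$. Let $\psi_{ik}(x)$ be its $i$-th partial derivative at that point, which is positive and bounded. Raising the mean of $X_i$ is the same as lowering the threshold for $\varepsilon_i$. Hence $W\ge0$, and
$$\eta_k'=-\sum_{i<k}r_{ik}\psi_{ik},\qquad T_{ik}=\int_u^\infty\psi_{ik}\,\phi,\qquad D_{kk}=a\,\eta_k(u).\tag{10}$$

Let $\kappa=(1-\bar r)a/p_1$ and $G(x)=\phi(x)-\kappa\bar\Phi(x)$. Then $G(u)=\bar ra$ and $G'(x)=-(x-\kappa)\phi(x)$. The normal hazard rate $\phi/\bar\Phi$ is increasing and is at least $\kappa$ at $u$, so $0\le G\le\phi$ on $[u,\infty)$. In particular, $r_{ik}G\le\bar r\phi$ there. Integrating by parts and using (10),
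$$\mathbb E[\varepsilon_k-\kappa;\tau=k]=G(u)\eta_k(u)+\int_u^\infty G\,\eta_k'\ \ge\ \bar rD_{kk}-\bar r\sum_{i<k}T_{ik}.$$
By (5), the right-hand sides sum to $\bar rW\ge0$. Thus $N(0)\ge\kappa p_n=(1-\bar r)a\,p_n/p_1$.

*Interpolation.* Since $q>p_1$ and $q_h-q=(1-\lambda)(p_n-p_1)>0$,
$$N(\lambda)=\lambda N(1)+(1-\lambda)N(0)\ge(1-\bar r)a\left[1+\frac{q_h-q}{p_1}\right]>(1-\bar r)a\,\frac{q_h}q .$$
By (3), this is (1). The remaining claims in (a) follow from Proposition 1.

**Proof of (b).** By part (a), $Q>0$ everywhere and $\Psi>0$ on $[\bar r,1)$. By (10), each $\eta_k$ is nonincreasing, and at least one is strictly decreasing. So every term of (9) is nonpositive, and at least one is negative. The argument at the start of Appendix A.5 now applies. ∎

### A.7 Proof of Theorem 4

Subtract $t$ from $\Theta$ and from all estimates, so that the significance threshold is zero. Let $w(x)=1$ for $x\ge0$ and $w(x)=\lambda$ for $x<0$. For $Z\sim\mathcal N(\mu,s^2)$, let
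$$\Gamma(\mu,s)=\mathbb E[Zw(Z)]/\mathbb E[w(Z)].$$
The benchmark mean is $\gamma=\Gamma(\Theta,1)$.

**Lemma 3.** *Let $0\le\alpha\le s$ and $\ell\le0$, and suppose $\alpha\gamma+\ell>0$. Then $\Gamma(\alpha\Theta+\ell,s)\ge\alpha\gamma+\ell$.*

*Proof.* We have $\Gamma(\mu,s)=s\,h(\mu/s)$, where
$$h(z)=z+B(z),\qquad B(z)=\frac{(1-\lambda)\phi(z)}{\lambda+(1-\lambda)\Phi(z)}>0 .$$
Direct calculation gives $h'=1-Bh$. Also $h'>0$, since $h'$ is the variance of the published estimate. So wherever $\Gamma>0$, we have $\partial\Gamma/\partial\mu=h'\in(0,1)$. On the same region $\partial\Gamma/\partial s=h-zh'>0$. This is immediate for $z\le0$, and for $z>0$ it follows from $h-zh'>h-z>0$.

The hypotheses force $\alpha>0$ and $\Gamma(\alpha\Theta,\alpha)=\alpha\gamma>0$. Raising the second argument from $\alpha$ to $s$ keeps $\Gamma\ge\alpha\gamma$. Now lower the first argument by $|\ell|$. As long as $\Gamma$ is positive, it falls at a rate below one. Since $\alpha\gamma-|\ell|>0$, it stays positive and ends at or above $\alpha\gamma+\ell$. ∎

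**Step 1: Reduction.** We must show that $\mathbb E[(\hat X-\gamma)w(\hat X)]>0$. Let $b_1=\gamma-\lambda(\gamma-X_1)$. Subtracting $\mathbb E[(X_1-\gamma)w(X_1)]=0$ gives
$$\mathbb E[(\hat X-\gamma)w(\hat X)]=\mathbb E[\hat X-b_1;\,X_1<0\le\hat X]+\lambda\,\mathbb E[\hat X-X_1;\,\hat X<0].\tag{11}$$

The last term is positive. Indeed, $\hat X\ge X_1$ always, and with positive probability a second analysis is run while $X_2,\dots,X_n$ all lie in $(X_1,0)$.

If $\gamma\le0$, then $b_1<0$ whenever $X_1<0$, so the first term is nonnegative. This case needs no condition on $R$. From now on assume $\gamma>0$.

**Step 2: A moving target.** For a set $S$ of analyses and $j\notin S$, let $\beta_i$ be the coefficients in Remark 1, and let
$$\alpha=1-\sum_{i\in S}\beta_i,\qquad \ell=\sum_{i\in S}\beta_iX_i,\qquad m(j\mid S)=\alpha\gamma+\ell .$$
Given $(X_i)_{i\in S}$, the estimate $X_j$ is normal with mean $\alpha\Theta+\ell$ and variance
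$$s^2=1-\sum_{i\in S}\beta_ir_{ij}\ge\alpha\ge\alpha^2 .$$
The same law applies when the strategy has adaptively chosen $S$ and then $j$, because those choices are determined by $(X_i)_{i\in S}$.

The quantity $m(j\mid S)$ is the conditional mean that $X_j$ would have if the effect were $\gamma$. By iterated expectations in that model, for distinct $i,j\notin S$,
$$m(j\mid S\cup\{i\})=m(j\mid S)-\beta\,\big(m(i\mid S)-X_i\big).\tag{12}$$
Here $\beta$ is the coefficient on $X_i$ in the regression of $X_j$ on the analyses in $S\cup\{i\}$. By Remark 1, $0\le\beta\le\bar r\le\lambda$.

Let $j_1=1,j_2,\dots$ be the analyses run, and let $S_k=\{j_1,\dots,j_k\}$. Put
$$m_k=m(j_k\mid S_{k-1}),\qquad b_0=\gamma,\qquad b_k=b_{k-1}-\lambda(m_k-X_{j_k}).$$
This agrees with $b_1$ in Step 1. Call a history of $k$ results *live* if all $k$ results are negative and $b_0,\dots,b_{k-1}>0$.

We claim that at every live history,
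$$m(j\mid S_k)\ge b_k\quad\text{for all }j\notin S_k.\tag{13}$$
For $k=0$, both sides equal $\gamma$. If the claim holds at $k-1$, then $m_k\ge b_{k-1}>0>X_{j_k}$. So (12) gives
$$m(j\mid S_k)\ge b_{k-1}-\lambda(m_k-X_{j_k})=b_k .$$

**Step 3: Backward induction.** Let $\mathcal F_k$ denote the history of the first $k$ results. We show that at every live history with $k\ge1$,
$$U_k:=\mathbb E\big[(\hat X-b_k)1\{\hat X\ge0\}\mid\mathcal F_k\big]\ge0 .$$
This is clear if $b_k\le0$. It is also clear if the researcher gives up, as she must when $k=n$.

Otherwise, let $Z=X_{j_{k+1}}$ and $m=m_{k+1}$. By (13), $m\ge b_k>0$. If $Z\ge0$, then $\hat X-b_k=Z-b_k\ge Z-m$. If $Z<0$, the new history is live and $b_k-b_{k+1}=\lambda(m-Z)>0$. The induction hypothesis then gives
$$\mathbb E\big[(\hat X-b_k)1\{\hat X\ge0\}\mid\mathcal F_{k+1}\big]\ge U_{k+1}-(b_k-b_{k+1})\ge\lambda(Z-m).$$
Combining the two cases,
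$$U_k\ge\mathbb E[(Z-m)w(Z)\mid\mathcal F_k].$$
All earlier results are negative, so $\ell\le0$. By Lemma 3, the right-hand side is nonnegative.

Every history with $k=1$ and $X_1<0$ is live. So the first term on the right of (11) equals $\mathbb E[U_1;X_1<0]\ge0$. ∎

### A.8 Proof of Theorem 5 and Equation (2)

After integrating out $\Theta$,
$$X\sim\mathcal N\big(\theta\mathbf 1,(\sigma^2+\Sigma^2)R_L\big),\qquad R_L=I^2\mathbf 1\mathbf 1^\top+(1-I^2)R .$$
Reporting and publication depend on $\Theta$ only through $X$. The literature is therefore a single study of the kind in Section 2, with effect $\theta$, correlation matrix $R_L$ and critical value $t\sqrt{1-I^2}$. The largest off-diagonal entry of $R_L$ is its $(1,2)$ entry, which equals $r_L>0$.

To check Assumption 1, let $v=K\mathbf 1\ge0$ and $c=I^2/(1-I^2)$. The Sherman–Morrison formula gives
$$(1-I^2)R_L^{-1}=K-\frac{c\,vv^\top}{1+c\,\mathbf 1^\top v}.$$
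The off-diagonal entries are nonpositive, and the vector of row sums is $v/(1+c\,\mathbf 1^\top v)\ge0$. Theorems 1–4 hold for every positive critical value, so they give all the claims.

For (2), standardize this single study. It has $n=2$, $u=0$ and correlation $r_L=I^2$. By (10) and symmetry, $D_{11}=a$ and $D_{12}=D_{22}=a/2$. Equation (4) then gives $N(0)=a(3-r_L)/2$.

The density of $\max\{\varepsilon_1,\varepsilon_2\}$ is $2\phi(x)\Phi\big(x\sqrt{(1-r_L)/(1+r_L)}\big)$. Integrating by parts over $x<0$ gives
$$\mathbb E[\hat\varepsilon;C_2]=-a+a\sqrt{(1-r_L)/2}.$$
Finally, $P_1=1/2$ and $P_2=1/4+\arcsin(r_L)/(2\pi)$. Substituting into (3) yields (2). ∎
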